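# A Sharp Sobolev Threshold for Physics-Informed Losses to Certify Optimal Feedback in Problems with Smooth Value Functions

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine which Sobolev norms of the Hamilton-Jacobi-Bellman (HJB) residual guarantee that the feedback learned by a physics-informed neural network (PINN) is nearly optimal. We consider control-affine systems in $\mathbb R^n$ with a smooth value function, and losses that are exact integrals over a bounded domain containing the optimal trajectories. No bound on the network or its derivatives is assumed. On a finite horizon, under a controllability rank condition, the $W^{s,p}$ loss ($1<p<\infty$) forces the excess cost to zero in measure over the initial states if and only if $s\ge2$ or $sp>n$. Thus two derivatives suffice in every dimension, although they need not control the residual pointwise. Below the threshold, a network can have arbitrarily small loss and value error while its closed loop imitates a prescribed policy from most initial states. On the infinite horizon, with a nondegenerate state cost and a network having a local minimum at the origin, the same condition on a weighted steady-state loss gives convergence to the origin and near-optimality from most initial states. This is sharp for fully actuated systems.

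## 1. Introduction

The optimal feedback of a nonlinear system is determined by the gradient of its value function, which solves an HJB equation. PINNs [2] approximate this function by minimizing the mean square of the equation's residual. For the infinite-horizon problem, Fotiadis and Vamvoudakis [1] observed that this can fail because the steady-state HJB equation has several solutions. They train instead on the finite-horizon equation, whose solution is unique, and use the mean-square steady-state residual to decide whether the horizon is long enough.

Uniqueness, however, concerns functions whose residual is zero, whereas training returns one whose residual is small on average. The cost of the learned controller depends on the residual along its own trajectories, and these may gather exactly where the residual is large. Whether a small loss implies a good controller is therefore left open in [1].

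Guarantees are known when the residual is uniformly small. They are due to Jones and Peet [3] on a finite horizon and to Liu [4] on the infinite horizon. For integral norms, the $L^p$ stability theory of viscous HJB equations in [5] needs $p$ to grow linearly with the dimension. For first-order equations, small residuals can accompany a wrong solution [6, 7], and a small $W^{1,p}$ value error can accompany a poor controller [3]. Positive results in integral norms impose semiconcavity or other regularity on the approximations [8, 9, 10], or replace the equation by a monotone scheme [11]. Derivatives of the residual have also been used in training [12, 13]. By Sobolev embedding, more than $n/2$ square-integrable derivatives recover a uniform bound, but this number is impractical unless $n$ is small.

*Contributions:* For problems with smooth value functions, we show that the required number of derivatives stops growing at two.

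a) We bound the truncated mean error of the learned value function and controller linearly by the $W^{2,1}$ norm of the finite-horizon residuals. The bound holds for every smooth approximation, and it needs no data on the lateral boundary of the training domain (Theorem 1).

b) Under a controllability rank condition, we show that every $W^{s,p}$ loss with $s<2$, $1<p<\infty$ and $sp\le n$ fails. This completes the classification (Theorem 2).

c) For approximations with a local minimum at the origin, and a state cost with positive definite Hessian there, we bound the measure of the initial states that are not driven to the origin by a weighted $W^{2,1}$ norm of the steady-state residual (Theorem 3). The threshold is again sharp for fully actuated systems. Under the rank condition alone, with $n\ge2$, we prove failure for $s<2$ and $sp\le n-1$ (Theorem 4).

Several ingredients are classical. These are the Riccati equation for the Hessian along characteristics [14], recently used to generate training data in [15], minimum-energy feedback built from a Gramian, and logarithmic cutoff functions. Estimates for most trajectories in terms of integral norms are standard for flows of bounded compression [16]. Here no compression bound is available, and the main step is to derive one from the residual. Our results concern exact integrals; sampling error and convergence of the optimizer are not treated.

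*Structure:* Section 2 defines the losses and what it means for them to certify a controller. Section 3 proves the finite-horizon guarantee, and Section 4 shows that it is sharp. Section 5 treats the infinite horizon. Examples are given in Section 6, and Section 7 concludes.

*Notation:* Smooth means $C^\infty$ in a neighborhood of the closure of the set concerned. The symbol $|\cdot|$ denotes the Euclidean norm, the operator norm, or Lebesgue measure, and $\nabla$ acts on the space variables. We write
$$[h]=|h|+|\nabla h|+|\nabla^2h|.$$
The norm of the Sobolev–Slobodeckij space $W^{s,p}$ is $\|\cdot\|_{s,p}$, where always $s\ge0$ and $1<p<\infty$.

## 2. Problem Formulation

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x(0)=x_0\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
with the costs
$$J=\int_0^\infty\big(Q(x)+u^{\rm T}Ru\big)dt,\qquad J_T=\int_0^T\big(Q(x)+u^{\rm T}Ru\big)dt+\phi(x(T)).$$
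The data are smooth, $f(0)=0$, $Q$ and $R$ are positive definite, and $\phi\ge0$ with $\phi(0)=0$. The value functions are $V^\star(x)$ and $V_T(x,t)$. Set
$$S=\tfrac12gR^{-1}g^{\rm T},\qquad H(x,q)=q^{\rm T}f(x)+Q(x)-\tfrac12q^{\rm T}S(x)q.$$
A smooth function $v$ defines the policy $\mu_v=-\frac12R^{-1}g^{\rm T}\nabla v$, whose closed loop is $\dot x=f-S\nabla v$. As in [1], the residuals of $v(x,t)$ are
$$F_e=\partial_tv+H(x,\nabla v),\qquad F_b=v(\cdot,T)-\phi,\qquad F_{in}=v(0,\cdot),$$
and the steady-state residual of $v(x)$ is $E_e=H(x,\nabla v)$.

Let $\Omega$ be a compact set of initial states with $|\Omega|>0$. Training takes place on a bounded Lipschitz domain $D$ containing $\Omega$ and the origin. We use one assumption for each horizon.

**Assumption 1.** The function $V_T$ is smooth on $D\times[0,T]$, and the trajectories of $\mu_{V_T}$ starting in $\Omega$ remain in $D$ on $[0,T]$.

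**Assumption 2.** The function $V^\star$ is smooth and positive definite on $D$, and $\nabla^2Q(0)\succ0$. For some $c>0$, the set $\{V^\star<c\}$ contains $\Omega$ and has its closure in $D$.

By dynamic programming, the residuals of these smooth value functions vanish on $D$. The finite-horizon loss is
$$L_{s,p}(v)=\Big(\int_0^T\|F_e(\cdot,t)\|_{W^{s,p}(D)}^pdt+\|F_b\|^p_{W^{s,p}(D)}+\int_0^T|F_{in}|^pdt\Big)^{1/p}.\tag{2}$$
Up to normalization, $L_{0,2}^2$ is the mean square error of [1] with sums replaced by integrals, and $L_{1,2}^2$ is a gradient-enhanced version of it.

For the infinite horizon, call $v(x)$ *anchored* if it is smooth on $D$ and has a local minimum at the origin, with $v(0)=0$. For anchored $v$ and an integer $k\ge2$, set
$$\mathcal E_{s,p}(v)=\big\||x|^{-2k}E_e\big\|_{W^{s,p}(D)}\in[0,\infty].\tag{3}$$

Let $\Delta_v(x_0)$ be the excess cost of $\mu_v$. On the finite horizon it equals $J_T(\mu_v;x_0)-V_T(x_0,0)$ if the trajectory stays in $D$. On the infinite horizon it equals $J(\mu_v;x_0)-V^\star(x_0)$ if the trajectory stays in $D$ and tends to the origin. In all other cases it is $+\infty$.

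**Definition 1.** A loss is *certifying* if, along every sequence of smooth functions $v_i$ whose loss tends to zero,
$$|\{x_0\in\Omega:\Delta_{v_i}(x_0)>\varepsilon\}|\to0\quad\text{for every }\varepsilon>0.$$
For the loss (3), the functions $v_i$ are taken to be anchored.

The problem is to find the pairs $(s,p)$ for which (2) and (3) are certifying.

## 3. Certification on a Finite Horizon

This section shows that $L_{s,p}$ is certifying when $s\ge2$ or $sp>n$. We first remove the optimal motion by a change of coordinates, and then follow the learned closed loop backward from the terminal time.

### 3.1 The Error Equation along the Optimal Flow

Let $V$ stand for $V_T$ or $V^\star$, let $b=f-S\nabla V$, and let $\Phi_t$ be the flow of $b$ from time $0$. For $z=v-V$, the residual ($F_e$ or $E_e$) and the closed loop of $v$ are
$$\partial_tz+b^{\rm T}\nabla z-\tfrac12\nabla z^{\rm T}S\nabla z\qquad\text{and}\qquad\dot x=b-S\nabla z.\tag{4}$$
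Substitute $x=\Phi_t(\xi)$, and put
$$w(\xi,t)=z(\Phi_t(\xi),t),\qquad A(\xi,t)=(\nabla\Phi_t)^{-1}S(\Phi_t)(\nabla\Phi_t)^{-\rm T}\succeq0,$$
where $\nabla\Phi_t$ is the Jacobian matrix. The residual $r(\xi,t)$ and the closed loop become
$$r=\partial_tw-\tfrac12\nabla w^{\rm T}A\nabla w,\qquad\dot\xi=-A\nabla w.\tag{5}$$
Completing the square gives $\dot V=-Q-u^{\rm T}Ru+(u-\mu_V)^{\rm T}R(u-\mu_V)$ along (1). Hence, for trajectories that stay in $D$ (and tend to the origin, on the infinite horizon),
$$\Delta_v=\tfrac12\int\nabla z^{\rm T}S\nabla z\,dt=\tfrac12\int\nabla w^{\rm T}A\nabla w\,dt.\tag{6}$$

We now study (5) on $U\times[0,\tau]$, where $U\subset\mathbb R^n$ is bounded and open, and $A$ and $w$ are smooth. Let $\alpha(t)$ be a continuous bound on $U$ for $|A|$, $|\partial_eA|$ and $|\partial_e^2A|$ over all unit vectors $e$. Set
$$a(t)=1+\int_0^t\alpha,\qquad U_\rho=\{\xi:\operatorname{dist}(\xi,\mathbb R^n\setminus U)\ge\rho\},\quad\rho>0.$$
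If the solution $\xi(t)$ of (5) from $\xi_0$ stays in $U$ on $[0,\tau]$, define
$$e_\tau(\xi_0)=\sup_{t\le\tau}[w](\xi(t),t)+\Big(\tfrac12\int_0^\tau\nabla w^{\rm T}A\nabla w\,dt\Big)^{1/2}.$$
Otherwise set $e_\tau(\xi_0)=\infty$.

### 3.2 An Estimate with Two Derivatives

The next lemma is the basis of our guarantees. Its constant does not depend on $w$.

**Lemma 1.** *For every smooth $w$,*
$$\int_{U_\rho}\min\{1,e_\tau\}\,d\xi\le24\Big(n+\frac1\rho\Big)\mathcal L,\qquad\mathcal L=a(\tau)\int_U[w](\xi,\tau)\,d\xi+\int_0^\tau\!\!\int_Ua(t)[r]\,d\xi\,dt.\tag{7}$$

*Proof.* Let $Y_t(y)$ solve $\dot\xi=-A\nabla w$ backward from $Y_\tau(y)=y\in U$.

*Step 1: one trajectory.* Write $q=\nabla w$ and $M=\nabla^2w$ along $Y_t(y)$. Differentiating (5) gives, for each unit vector $e$,
$$\begin{aligned}
\dot w&=r-\tfrac12q^{\rm T}Aq,\qquad e^{\rm T}\dot q=\partial_er+\tfrac12q^{\rm T}(\partial_eA)q,\\
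e^{\rm T}\dot Me&=\partial_e^2r+(Me)^{\rm T}AMe+2(Me)^{\rm T}(\partial_eA)q+\tfrac12q^{\rm T}(\partial_e^2A)q.
\end{aligned}\tag{8}$$
The third derivatives of $w$ have canceled. Along the trajectory, define
$$\psi(t)=[w],\qquad I(t)=\int_t^\tau\alpha\psi,\qquad\ell(t)=\psi(\tau)+\int_t^\tau[r],\qquad\Lambda(t)=a(\tau)\psi(\tau)+\int_t^\tau a[r].$$
Fubini's theorem gives $\Lambda(t)=a(t)\ell(t)+\int_t^\tau\alpha\ell$.

By (8), $\psi(t)\le\ell(t)+2\int_t^\tau\alpha\psi^2$, so Gronwall's inequality yields $\psi\le\ell e^{2I}$. Multiplying by $\alpha e^{-2I}$ and integrating, we get $1-e^{-2I(t)}\le2\Lambda(t)$. Thus, while $\Lambda(t)\le\theta:=1/(4n)$, we have $e^{2I}\le2$, and therefore $\psi\le2\ell\le2\Lambda$ and $I\le2\Lambda$.

Since $|A\nabla w|\le\alpha\psi$ and $|\operatorname{div}(A\nabla w)|\le n\alpha\psi$, it follows for such $t$ that
$$|Y_t(y)-y|\le2\Lambda(t),\qquad|\log\det\nabla Y_t(y)|\le2n\Lambda(t)\le\tfrac12.\tag{9}$$

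*Step 2: stopping.* Call $(y,t)$ admissible if the backward solution stays in $U$ on $[t,\tau]$ and $\Lambda(t)<\theta$. The admissible pairs form an open subset of $U\times[0,\tau]$. Let $\lambda(y)\le\theta$ be the supremum of $\Lambda(t)$ over the admissible $t$, with $\lambda(y)=\theta$ if there are none.

For fixed $t$, the map $Y_t$ is injective on the admissible $y$, and its Jacobian determinant is at least $1/2$ by (9). Changing variables at each time gives
$$\int_U\lambda\,dy\le a(\tau)\int_U[w](y,\tau)\,dy+\iint_{\rm admissible}a(t)[r](Y_t(y),t)\,dy\,dt\le2\mathcal L.\tag{10}$$

*Step 3: the surviving trajectories cover most initial states.* Let $G$ be the set of $y$ for which $(y,0)$ is admissible, and let
$$\zeta(y)=\min\{1,\operatorname{dist}(y,\mathbb R^n\setminus U)/\rho\}.$$
If $y\in U\setminus G$, then either $\lambda(y)=\theta$, or the trajectory reaches $\partial U$ within distance $2\lambda(y)$ of $y$. In both cases $\zeta(y)\le(4n+2/\rho)\lambda(y)$. If $y\in G$, then (9) gives
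$$\zeta(Y_0(y))\det\nabla Y_0(y)\ge\zeta(y)-(2n+2/\rho)\lambda(y).$$
Consequently,
$$|U_\rho\setminus Y_0(G)|\le\int_U\zeta-\int_G\zeta(Y_0)\det\nabla Y_0\le\Big(4n+\frac2\rho\Big)\int_U\lambda.$$

For $y\in G$, Step 1 gives $e_\tau(Y_0(y))\le\sup\psi+(\frac12I(0)\sup\psi)^{1/2}\le4\lambda(y)$. Since $\det\nabla Y_0\le2$ on $G$, we have $\int_{Y_0(G)}e_\tau\le8\int_U\lambda$. Adding the last two integral bounds and using (10) proves (7). ∎

### 3.3 The Finite-Horizon Guarantee

For $sp>n$, we use the uniform cost comparison, as in [3]. A fixed-point argument is added to keep the trajectories inside the training domain.

**Lemma 2.** *Let $\varepsilon=\sup_U|w(\cdot,\tau)|+\int_0^\tau\sup_U|r|\,dt$, and suppose that $16a(\tau)\varepsilon<\rho^2$. Then every solution of (5) from $U_\rho$ stays in $U$ and satisfies $\frac12\int_0^\tau\nabla w^{\rm T}A\nabla w\,dt\le2\varepsilon$.*

*Proof.* Since $\partial_tw\ge r$, we have $w\le\varepsilon$ on $U\times[0,\tau]$. Along a backward trajectory in $U$, the first equation of (8) then gives $\frac12\int_t^\tau q^{\rm T}Aq\le2\varepsilon$. As $|Aq|^2\le\alpha q^{\rm T}Aq$, the Cauchy–Schwarz inequality yields
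$$|Y_t(y)-y|\le2\sqrt{a(\tau)\varepsilon}<\rho/2.$$
Fix $\xi_0\in U_\rho$. The map $Y_0$ is thus defined on the closed ball of radius $\rho/2$ about $\xi_0$, and $y\mapsto\xi_0+y-Y_0(y)$ sends this ball continuously into itself. By Brouwer's theorem, $\xi_0=Y_0(y)$ for some $y$ in the ball. ∎

Under Assumption 1, let $U$ be the open $\rho$-neighborhood of $\Omega$, with $\rho$ so small that $\Phi_t(\overline U)\subset D$ for all $t\le T$. Let $B\ge1$ bound $|\nabla\Phi_t|^2$ and $|\nabla\Phi_t|+|\nabla^2\Phi_t|$ on $U\times[0,T]$.

**Theorem 1.** *Let Assumption 1 hold. Every smooth $v$ satisfies*
$$\begin{aligned}
&\int_\Omega\min\Big\{1,\,[v-V_T](x,0)+\sqrt{\Delta_v(x)}\Big\}dx\\
&\qquad\le24\Big(n+\frac1\rho\Big)a(T)B\int_U\Big([F_b](\Phi_T(\xi))+\int_0^T[F_e](\Phi_t(\xi),t)\,dt\Big)d\xi.
\end{aligned}\tag{11}$$
*If $s\ge2$, the right-hand side is at most $CL_{s,p}(v)$. If $sp>n$, then $\sup_\Omega\Delta_v\le CL_{s,p}(v)$ whenever $L_{s,p}(v)\le1/C$. The constants do not depend on $v$, so $L_{s,p}$ is certifying in both cases.*

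*Proof.* The chain rule gives $[h\circ\Phi_t]\le B\,[h]\circ\Phi_t$. Moreover, $w(\cdot,T)=F_b\circ\Phi_T$, $\Phi_0$ is the identity, and $\Omega\subset U_\rho$. Hence (11) follows from (6) and Lemma 1.

For $s\ge2$, change variables back to $x$ and use $W^{s,p}(D)\subset W^{2,1}(D)$. For $sp>n$, use $W^{s,p}(D)\subset L^\infty(D)$ and Lemma 2. ∎

**Remark 1.** The right-hand side of (11) integrates the residuals along the *optimal* trajectories. Nothing is assumed about the learned ones. Passing to the uniform measure on $D$ costs a factor $\sup(\det\nabla\Phi_t)^{-1}$, which depends only on the control problem but may be exponential in $n$ and $T$.

**Remark 2.** Only a compact subset of $D$ enters (11). By the interior $W^{2,2}$ estimate for the Laplacian, the loss of [1] therefore becomes certifying once the mean squares of the spatial Laplacians of $F_e$ and $F_b$ are added to it.

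## 4. Sharpness of the Threshold

We now show that all the remaining losses fail. The condition $s<2$ allows most trajectories to be gathered into finitely many very small clusters at negligible loss. The condition $sp\le n$ then allows each cluster to be steered, again at negligible loss. We need the optimal trajectories to have a controllable linearization, in the sense of the rank condition of [17].

**Assumption 3.** For some $K$, the vector fields $(\partial_t+\operatorname{ad}_b)^ig_j$, $0\le i\le K$, $1\le j\le m$, span $\mathbb R^n$ on $\overline D$ at all times. Here $g_j$ are the columns of $g$, and $\operatorname{ad}_b$ is the Lie bracket with $b$.

In coordinates that straighten the optimal flow, $\partial_t+\operatorname{ad}_b$ becomes $\partial_t$. Thus $A=\Gamma\Gamma^{\rm T}$, where $[\Gamma,\partial_t\Gamma,\dots,\partial_t^K\Gamma]$ has full row rank. On compact sets, this gives a constant $c_0>0$ such that
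$$\int_{\mathcal I}A(\xi,t)\,dt\succeq c_0|\mathcal I|^{2K+1}\,\mathrm{Id}\quad\text{for every time interval }\mathcal I.\tag{12}$$
Indeed, for a unit vector $e$ and a short interval, the Taylor polynomial of degree $K$ of $\Gamma^{\rm T}e$ has squared $L^2(\mathcal I)$ norm at least a constant times $|\mathcal I|^{2K+1}$. The remainder has squared norm $O(|\mathcal I|^{2K+3})$. Longer intervals follow by monotonicity.

We use the following standard facts on Euclidean space [18]. Smooth changes of variables and smooth multipliers are locally bounded on $W^{s,p}$, and for $0\le s<2$,
$$\|h\|_{s,p}\le C\|h\|_{0,p}^{1-s/2}\|h\|_{2,p}^{s/2},\qquad\|h_1h_2\|_{s,p}\le C\big(\|h_1\|_\infty\|h_2\|_{s,p}+\|h_2\|_\infty\|h_1\|_{s,p}\big).\tag{13}$$
Also, $\|\sum h_j\|_{s,p}^p\le C\sum\|h_j\|^p_{s,p}$ for functions with disjoint supports, because at most two terms contribute to each difference in the Slobodeckij seminorm.

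### 4.1 Focusing the Closed Loop

To treat both horizons at once, we allow a slightly more general equation than (5). Let $O\subset\mathbb R^d$, $d\ge1$, be bounded and open. Let $\mathcal A$ be a smooth symmetric $(d+1)\times(d+1)$ matrix function on $O\times[0,t_1]$, whose upper-left $d\times d$ block $A$ is positive semidefinite and satisfies (12). With $\mathrm Dw=(\nabla w,\partial_tw)$, consider the residual and vector field
$$r=\partial_tw-\tfrac12\mathrm Dw^{\rm T}\mathcal A\,\mathrm Dw,\qquad X=e_{d+1}-\mathcal A\,\mathrm Dw.\tag{14}$$
Equation (5) is the case in which the last row and column of $\mathcal A$ vanish.

**Lemma 3.** *Let $s<2$ and $\varepsilon>0$. There are finitely many distinct points $c_j\in O$ and compact sets $K_j\subset O$, with $K_j$ within distance $\varepsilon$ of $c_j$ and $|O\setminus\bigcup K_j|\le\varepsilon$, that have the following property. For every $h>0$ there is $w\in C_c^\infty(O\times(0,t_1))$ such that*
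$$\|w\|_{C^1}+\sup_t\|r(\cdot,t)\|_{W^{s,p}(\mathbb R^d)}+\|r\|_{W^{s,p}(\mathbb R^{d+1})}\le\varepsilon,$$
*and every orbit of $X$ from $K_j\times\{0\}$ reaches $t=t_1$ within distance $h$ of $c_j$.*

*Proof.* *Step 1: construction around one center.* Divide $[0,t_1)$ into consecutive intervals $\mathcal I_i$ of length $2^{-i-1}t_1$, $i\ge0$. Let $0\le\beta_i\le1$ be rescaled copies of one smooth bump, supported in the interior of $\mathcal I_i$ and equal to one on its middle half. Fix $\eta\in(0,1/4)$, and a smooth function $\chi$ supported in the open unit ball and equal to one on the ball of radius $1-\eta$.

For a center $c\in O$ and small $\gamma,\delta>0$, set
$$\ell_i=\delta^{(1+\gamma)^i},\qquad G_i=\int\beta_i(\sigma)A(c,\sigma)\,d\sigma,\qquad N_i(t)=\ell_i^{3\gamma}G_i+\int_t^{t_1}\beta_i(\sigma)A(c,\sigma)\,d\sigma.$$
With $y=\xi-c$ and $|y|_i=|G_i^{-1/2}y|$, define
$$w_i(\xi,t)=\tfrac12\beta_i(t)\,\chi\big(G_i^{-1/2}y/\ell_i\big)\,y^{\rm T}N_i(t)^{-1}y.$$

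By (12), $|G_i|\le C$ and $|G_i^{-1}|\le C^{i+1}$. For any fixed $C$ and $\gamma$, we have $C^{i+1}\le\ell_i^{-\gamma}$ for all $i$ once $\delta$ is small, because $(1+\gamma)^i\ge1+i\gamma$. In particular, $|N_i^{-1}|\le\ell_i^{-4\gamma}$. For small $\delta$, every $w_i$ is supported in the ellipsoid $\{|y|_0\le\delta\}$.

Write $O^*(\ell_i^\nu)$ for a quantity bounded by $\ell_i^{\nu-C_*\gamma}$, uniformly in $i$ and $c$ for small $\delta$, where $C_*$ does not depend on $\gamma$. Differentiating the definition gives
$$\partial_t^l\nabla^jw_i=O^*(\ell_i^{2-j}),\qquad l+j\le3.$$
The space-time derivatives of order $j\le2$ of the residual $r_i$ of $w_i$ are therefore $O^*(\ell_i^{2-j})$. Its support, and each time slice of it, has measure at most $C\ell_i^d$. By (13), both $W^{s,p}$ norms of $r_i$ are $O^*(\ell_i^{2-s+d/p})$.

Since $s<2$, we can fix $\gamma<1/6$ so small that these norms are at most $\ell_i^{d/p+\gamma}$. We also require that $\|w_i\|_{C^1}\le\ell_i^{1/2}$, and that the terms $O^*(\ell_i^2)$ below be at most $\ell_i^{3/2}$.

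*Step 2: contraction.* For $t\in\mathcal I_i$, the last component of $X$ is $1+O^*(\ell_i)$, so $t$ parametrizes the orbits. While $|y|_i<(1-\eta)\ell_i$,
$$\frac{dy}{dt}=-\beta_iA(c,t)N_i^{-1}y+O^*(\ell_i^2)=\dot N_iN_i^{-1}y+O^*(\ell_i^2).$$
Thus $\frac d{dt}(N_i^{-1}y)=O^*(\ell_i^2)$. If $y_0$ is the position at the start of $\mathcal I_i$, then
$$G_i^{-1/2}y(t)=\frac{G_i^{-1/2}N_i(t)G_i^{-1/2}}{1+\ell_i^{3\gamma}}\,G_i^{-1/2}y_0+O^*(\ell_i^2).$$
The matrix in the fraction has norm at most one throughout $\mathcal I_i$, and at most $\ell_i^{3\gamma}$ at its end.

An orbit with $|y_0|_i\le(1-2\eta)\ell_i$ therefore stays in the region where this computation is valid, and it ends with $|y|_i\le2\ell_i^{1+3\gamma}$. Since $|G_{i+1}^{-1/2}G_i^{1/2}|\le\ell_i^{-\gamma}$, it enters the next interval with
$$|y|_{i+1}\le2\ell_i^{1+2\gamma}\le(1-2\eta)\ell_{i+1}.$$
By induction, a sufficiently long finite sum $w_0+\dots+w_i$ brings the set $\{|y|_0\le(1-2\eta)\delta\}$ within distance $h$ of $c$.

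*Step 3: packing.* The ellipsoids $\{|y|_0\le\delta\}$ have uniformly bounded eccentricity. By Vitali's covering theorem, finitely many disjoint ones inside $O$, with centers $c_j$ and sizes $\delta_j\le\bar\delta$, cover all but $\varepsilon/2$ of its measure. Let $K_j$ be these ellipsoids shrunk by the factor $1-2\eta$, with $\eta$ chosen so that the shrinking loses at most $\varepsilon/2$.

Let $w$ be the sum of the functions built around all the centers. Their supports are disjoint, and $\sum_j\delta_j^d\le C|O|$. The $p$-th power of either norm of $r$ is thus at most
$$C\sum_j\sum_{i\ge0}\delta_j^{(d+\gamma p)(1+\gamma)^i}\le C\bar\delta^{\gamma p}|O|.$$
Also $\|w\|_{C^1}\le C\bar\delta^{1/2}$. Neither bound depends on $h$, so a small $\bar\delta$ completes the proof. ∎

### 4.2 Steering the Clusters

Fix a radial function $\chi_0\in C_c^\infty(\{|y|<1\})$ on $\mathbb R^d$, equal to one for $|y|\le1/2$, and set
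$$Z_N(y)=\frac yN\sum_{i=N+1}^{2N}\chi_0(2^iy).$$
This map is the identity near the origin and vanishes for $|y|\ge2^{-N}$.

**Lemma 4.** *If $s<2$ and $sp\le d$, then $\nabla Z_N$ is uniformly bounded and $\|Z_N\|_{s,p}+\|\nabla Z_N\|_{s,p}\to0$.*

*Proof.* With $Z(y)=\chi_0(y)y$, we have $\nabla Z_N=N^{-1}\sum_i(\nabla Z)(2^iy)$. This is bounded and has shrinking support, so it tends to zero in $L^p$. If $s\ge1$, then $p\le d$. The terms of $\nabla^2Z_N$ are supported in nonoverlapping annuli, and so $\|\nabla^2Z_N\|_{L^p}^p\le CN^{1-p}$.

Suppose that $s=l+\sigma$ with $l\in\{0,1\}$ and $0<\sigma<1$. Let $P=\nabla^{l+1}Z_N$ and $\omega(t)=\min\{t^{-\sigma},t^{1-\sigma}\}$. Since $l-d/p\le-\sigma$,
$$\|P(\cdot+y)-P\|_{L^p}\le\frac CN\sum_i2^{i(l-d/p)}\min\{1,2^i|y|\}\le\frac CN|y|^\sigma\sum_i\omega(2^i|y|).$$
The last sum is bounded uniformly in $y$ and $N$. The $p$-th power of the Slobodeckij seminorm of $P$ is therefore at most
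$$CN^{-p}\sum_i\int\omega(2^i|y|)\,|y|^{-d}dy=CN^{1-p}.$$
Finally, $\|Z_N\|_{s,p}\le C(\|Z_N\|_{L^p}+\|\nabla Z_N\|_{s,p})$. ∎

Call a sequence of smooth functions with supports in a fixed compact set *negligible* if it tends to zero uniformly, and its first derivatives are uniformly bounded and tend to zero in $W^{s,p}$. On the finite horizon, this includes the time derivative and is required uniformly in $t$. By (4) and (13), adding a negligible sequence to a fixed smooth $v$ changes its residual by $o(1)$ in $W^{s,p}$.

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let $s<2$ and $sp\le n$. Let $\bar\mu=-\frac12R^{-1}g^{\rm T}\pi$, with $\pi(x,t)$ a smooth vector field, be a policy whose trajectories from $\Omega$ stay in $D$ on $[0,T]$. For every $\varepsilon>0$ there is a smooth $v$ such that:*

1. *$L_{s,p}(v)\le\varepsilon$ and $\sup|v-V_T|\le\varepsilon$;*
2. *outside a subset of $\Omega$ of measure at most $\varepsilon$, the trajectories of $\mu_v$ and $\bar\mu$ stay within $\varepsilon$ of each other on $[0,T]$, and their costs differ by at most $\varepsilon$.*

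*Consequently, under Assumptions 1 and 3,*
$$L_{s,p}\text{ is certifying}\iff s\ge2\ \text{ or }\ sp>n.$$

When $g$ has full column rank, every smooth policy can be written in the form required of $\bar\mu$.

*Proof.* Let $O$ be a small open neighborhood of $\Omega$. Take a smooth $0\le\vartheta(t)\le1$ that vanishes on $[0,t_1]\cup[T-t_1,T]$ and equals one on $[2t_1,T-2t_1]$. Replacing $\pi$ by $\nabla V_T+\vartheta(\pi-\nabla V_T)$ changes the trajectories and costs from $O$ by $O(t_1)$. After fixing $t_1$ small, we may therefore assume that $\pi=\nabla V_T$ on $[0,t_1]$ and near $T$.

Apply Lemma 3 to (5) on $O\times[0,t_1]$ with tolerance $\varepsilon'$. This fixes $c_j$ and $K_j$, but leaves $h$ free. Let $z_h$ be the resulting function in the variables $(x,t)$. Its $C^1$ norm and the $W^{s,p}$ norm of its residual are at most $C\varepsilon'$.

Let $x_j(t)$ be the trajectory of $\bar\mu$ from $c_j$, let $q_j(t)=(\pi-\nabla V_T)(x_j(t),t)$, and set
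$$v=V_T+z_h+\sum_jq_j(t)^{\rm T}Z_N(x-x_j(t)).$$
The sum vanishes on $[0,t_1]$ and near $T$, and it is negligible by Lemma 4. The points $x_j(t)$ are distinct at each time, by uniqueness of solutions. Fix $N$ so large that the terms have disjoint supports in $D$ and $L_{s,p}(v)+\sup|v-V_T|\le C\varepsilon'$. This choice does not depend on $h$.

For $t\ge t_1$, we have $\nabla v=\pi$ at $(x_j(t),t)$. Hence $x_j$ is also a trajectory of $\mu_v$ on $[t_1,T]$, with the same input, and it starts at $\Phi_{t_1}(c_j)$. On this interval $v$ does not depend on $h$. By continuous dependence, we can choose $h$ so small that every trajectory from $K_j$ follows $x_j$ within $\varepsilon'$ on $[t_1,T]$, in both state and input.

On $[0,t_1]$, the policies $\mu_v$ and $\bar\mu$ differ by at most $C\varepsilon'$. Moreover, $K_j$ is within $\varepsilon'$ of $c_j$, so the trajectories and costs of $\bar\mu$ from $K_j$ are within $C\varepsilon'$ of those from $c_j$. Both numbered claims follow for small $\varepsilon'$.

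For the equivalence, sufficiency is Theorem 1. For necessity, take a density point $x_0$ of $\Omega$. By (12), $S$ does not vanish identically along its optimal trajectory. Choose a constant vector $q$ with $q^{\rm T}Sq>0$ somewhere along that trajectory, and let $\pi=\nabla V_T+\sigma q$ with $\sigma>0$ small. The trajectories of $\bar\mu$ stay in $D$, and its excess cost $\frac12\sigma^2\int q^{\rm T}Sq\,dt$ has a positive lower bound near $x_0$. Letting $\varepsilon\to0$ above shows that $L_{s,p}$ is not certifying. ∎

**Remark 3.** Networks with one hidden layer and hyperbolic tangent activation are dense in $C^j$ on compact sets, for every $j$ [19]. The conclusions of Theorem 2 persist, with $2\varepsilon$ in place of $\varepsilon$, under small $C^3$ perturbations, so $v$ can be taken to be such a network. Approximating $V_T$ itself shows that networks can also make every certifying loss (2) arbitrarily small.

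## 5. Certification on the Infinite Horizon

We turn to stationary feedback and the steady-state residual. In this section $U=\{V^\star<c\}$, and $\Phi_t$ is the optimal flow of the infinite-horizon problem.

### 5.1 Convergence to the Origin and Near-Optimality

There is now no terminal condition from which to start the backward trajectories. The local minimum at the origin takes its place, through the uniqueness of Al'brekht's power series [20].

**Lemma 5.** *Let Assumption 2 hold, and let $v$ be anchored with $E_e=O(|x|^j)$ for an integer $j\ge3$. Then $\nabla^2v(0)\succ0$, the origin is locally exponentially stable under $\mu_v$, and $v-V^\star=O(|x|^j)$.*

*Proof.* Let $P=\nabla^2v(0)\succeq0$ and $F_P=\nabla f(0)-S(0)P$. The quadratic part of $E_e$ vanishes, so
$$F_P^{\rm T}P+PF_P=-\nabla^2Q(0)-PS(0)P\prec0.$$
Hence $P\succ0$ and $F_P$ is Hurwitz. The same holds for $P^\star=\nabla^2V^\star(0)$. Subtracting the two equations gives $F_{P^\star}^{\rm T}(P-P^\star)+(P-P^\star)F_P=0$, and therefore $P=P^\star$.

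Suppose that the first nonzero homogeneous Taylor term $z_i$ of $v-V^\star$ has degree $i$, with $3\le i<j$. The terms of degree $i$ in (4) give $(F_{P^\star}x)^{\rm T}\nabla z_i=0$. Then $z_i$ is constant along a linear flow that converges to the origin, so $z_i=0$, a contradiction. ∎

In particular, $V^\star$ and $Q$ are comparable to $|x|^2$ on $U$. Since $b^{\rm T}\nabla V^\star\le-Q$, the set $U$ is forward invariant, and $|\Phi_t|\le Ce^{-\omega_0t}$ on it for some $\omega_0>0$.

**Theorem 3.** *Let Assumption 2 hold. There is $k_0$, depending only on the control problem, such that for $k\ge k_0$ every anchored $v$ satisfies*
$$\int_\Omega\min\Big\{1,\,[v-V^\star](x)+\sqrt{\Delta_v(x)}\Big\}dx\le C\int_D\frac{[E_e](x)}{|x|^{2k-2}}\,dx.\tag{15}$$
*In particular, the right-hand side bounds the measure of the initial states in $\Omega$ that $\mu_v$ fails to drive to the origin. If $s\ge2$, it is at most $C\mathcal E_{s,p}(v)$. If $sp>n$, then $\sup_\Omega\Delta_v\le C\mathcal E_{s,p}(v)$ whenever $\mathcal E_{s,p}(v)\le1/C$. The constants do not depend on $v$, so $\mathcal E_{s,p}$ is certifying in both cases.*

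*Proof.* Choose $\rho$ with $\Omega\subset U_\rho$, and apply Lemma 1 on $U\times[0,\tau]$. By the variational equations, the derivatives of $\Phi_t$ up to order three and $(\nabla\Phi_t)^{-1}$ grow at most exponentially on $U$. So does $a(t)$. Thus, for constants $C,C_1$ independent of $v$ and $\tau$,
$$\mathcal L\le Ce^{C_1\tau}\sup_{\Phi_\tau(U)}[v-V^\star]+C\int_0^\tau e^{C_1t}\int_{\Phi_t(U)}[E_e]\,dx\,dt.$$
Set $\nu=(C_1+1)/\omega_0$, and choose $k_0$ with $2k_0\ge\nu+n+4$. For $x\in\Phi_t(U)$ we have $e^{C_1t}\le Ce^{-t}|x|^{-\nu}$. The second term is therefore bounded by the right-hand side of (15), which we may assume finite.

This finiteness forces the Taylor terms of $E_e$ of degree less than $2k-1-n$ to vanish. By Lemma 5, $[v-V^\star]=O(|x|^{2k-3-n})=O(|x|^\nu)$. Hence the first term tends to zero as $\tau\to\infty$.

The functions $e_\tau$ increase to a limit $e_\infty$. If $e_\infty(\xi_0)<\infty$, then $\xi(t)$ stays in $U$ forever, so $x(t)=\Phi_t(\xi(t))\to0$ and (6) applies. Monotone convergence now gives (15). For $s\ge2$, use $[E_e]\le C|x|^{2k-2}\big[|x|^{-2k}E_e\big]$ on $D\setminus\{0\}$.

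Now let $sp>n$, so that $|E_e|\le\varepsilon Q$ with $\varepsilon=C\mathcal E_{s,p}(v)$, and $E_e=O(|x|^{2k})$. Let $\mathcal B$ be the set of states whose trajectories under $\mu_v$ stay in $U$ and tend to the origin. It is open and contains the origin, by Lemma 5. We use the comparison of [4]. Integrating (4) along the optimal flow gives $v\le(1+\varepsilon)V^\star$ on $U$. Integrating $\dot v=E_e-Q-\mu_v^{\rm T}R\mu_v$ gives $(1-\varepsilon)J(\mu_v;\cdot)\le v$ on $\mathcal B$. Hence, for $x_0\in\mathcal B$ and $t\ge0$,
$$V^\star(x(t))\le J(\mu_v;x_0)\le\frac{1+\varepsilon}{1-\varepsilon}V^\star(x_0).\tag{16}$$

Take $c'<c$ with $\Omega\subset\{V^\star\le c'\}$, and let $\varepsilon$ be so small that $c''=c'(1+\varepsilon)/(1-\varepsilon)<c$. By (16) and continuous dependence, a limit of points of $\mathcal B\cap\{V^\star\le c'\}$ has a trajectory in $\{V^\star\le c''\}$ with $\int Q\,dt\le c''$. That trajectory comes arbitrarily close to the origin, and hence converges to it.

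Thus $\mathcal B\cap\{V^\star\le c'\}$ is open and closed in $\{V^\star\le c'\}$. The latter set is connected, because the optimal flow joins each of its points to the origin. So $\Omega\subset\mathcal B$, and (16) gives the claim. ∎

**Remark 4.** A finite loss (3) forces $v$ to agree with $V^\star$ to high order at the origin. This can be built into the model by replacing the Taylor polynomial of the network, up to a sufficiently high degree, with that of $V^\star$. The latter is computed from the data by one Riccati equation and finitely many linear equations [20]. By [19], such models can make (3) arbitrarily small. The degree required by our proof grows with $n$.

### 5.2 Failure below the Threshold

We finally show that a small steady-state loss can coexist with the failure of stabilization from nearly all of $\Omega$.

**Theorem 4.** *Let Assumption 2 hold, and let $s<2$ and $k\ge2$.*

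1. *Suppose that $g$ has rank $n$ on $\overline D$ and $sp\le n$. For every $\varepsilon>0$ there is a smooth positive definite $v$, equal to $V^\star$ near the origin, with $\mathcal E_{s,p}(v)+\sup|v-V^\star|\le\varepsilon$, whose closed loop converges to a nonzero equilibrium from all of $\Omega$ except a set of measure at most $\varepsilon$.*
2. *Suppose that Assumption 3 holds, $n\ge2$ and $sp\le n-1$. Then $\mathcal E_{s,p}$ is not certifying.*

*In particular, if $g$ has rank $n$ on $\overline D$ and $k\ge k_0$, then the certifying losses (3) are exactly those with $s\ge2$ or $sp>n$.*

*Proof.* Choose $c_1\in(0,c)$ so that $\{V^\star\le c_1\}$ has measure less than $|\Omega|$, and less than $\varepsilon/2$ in Part 1. Let $\Sigma=\{V^\star=c_1\}$. The other points of $\Omega$ reach this smooth hypersurface transversally and in bounded time under the optimal flow. The distribution of their hitting points therefore has a bounded density on $\Sigma$.

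Up to a null set, divide $\Sigma$ into finitely many disjoint open pieces, each relatively compact in a chart. In the coordinates $(\xi,t)\mapsto\Phi_t(\xi)$, $\xi\in\Sigma$, equation (4) takes the form (14) with $d=n-1$, and (12) holds in both parts.

Apply Lemma 3 on each piece for $0\le t\le1$, with tolerance $\varepsilon'$. All trajectories from $\Omega$ that hit $\Sigma$, except those from a set of measure $C\varepsilon'$, then pass within $Ch$ of finitely many points $\Phi_1(c_j)$. The radius $h$ is chosen last. For $n=1$, $\Sigma$ is already finite and this step is omitted.

All modifications of $V^\star$ will be uniformly small and supported in $\bigcup_{0\le t\le3}\Phi_t(\Sigma)$, where $V^\star$ is bounded below and the weight in (3) is smooth. They thus preserve positive definiteness, and the weight changes only the constants.

*Part 1.* We place a stable equilibrium on each central orbit near $x_j=\Phi_2(c_j)$. Use the local coordinates
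$$y=(y_1,y')\mapsto\Phi_{y_1}(x_j)+\sum_{i\ge2}y_i\,\mathbf n_i(y_1),$$
where the $\mathbf n_i$ form a smooth basis of the orthogonal complement of $b$ for the metric $S^{-1}$. On the axis $y'=0$ we then have $b=e_1$, and the transformed matrix $\tilde S\succ0$ satisfies $\tilde Se_1=\sigma(y_1)e_1$ with $\sigma>0$.

Add $\kappa\,e_1^{\rm T}Z_N(y)$ to $V^\star$. Since $\chi_0$ is radial, the axis remains invariant. The motion on it is
$$\dot y_1=1-\kappa F_N(y_1),\qquad F_N(y_1)=\sigma(y_1)\,\partial_1(e_1^{\rm T}Z_N)(y_1,0).$$
We have $F_N=0$ for $y_1\le-2^{-N}$, and $F_N(0)=\sigma(0)$. By Sard's theorem, choose $1/\kappa\in(\sigma(0)/2,\sigma(0))$ to be a regular value of $F_N$. The incoming central orbit converges to the first zero $y^*$ of this velocity, at which $F_N'>0$. As $\kappa$ is bounded, the added function is negligible. Fix $N$ large.

Next add $\frac12\kappa'|y'|^2\chi_0((y-y^*)/h')$, which does not affect the motion on the axis. The linearization at $y^*$ is block triangular. Its axial eigenvalue is $-\kappa F_N'<0$. Its transversal block is a fixed matrix minus $\kappa'$ times the lower-right block of $\tilde S(y^*)$, so it is Hurwitz for large $\kappa'$. For fixed $\kappa'$, this second function is negligible as $h'\to0$, because its gradient has $W^{s,p}$ norm $O((h')^{1+n/p-s})$.

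Each $\Phi_1(c_j)$ now lies in the open basin of attraction of a nonzero equilibrium. Trajectories cannot return to the focusing region, since they cross $\Phi_1(\Sigma)$ only inward. For small $h$, all the focused trajectories enter these basins. A small $\varepsilon'$ gives Part 1.

*Part 2.* Keep one piece of $\Sigma$ that is hit from a subset of $\Omega$ of positive measure. Take $\vartheta\in C_c^\infty((1,2))$ equal to one on an interval, and set $q(t)=\sigma\vartheta(t)e_1\in\mathbb R^{n-1}$ for a small constant $\sigma>0$. For $\eta\in\mathbb R^{n-1}$, write $P=(q,-q^{\rm T}\eta)$.

The vector $e_n-\mathcal AP$ is parallel to $(\eta,1)$ when
$$\big(1-(\mathcal AP)_n\big)\eta+\big((\mathcal AP)_1,\dots,(\mathcal AP)_{n-1}\big)=0.$$
For $\sigma=0$ this reads $\eta=0$. The implicit function theorem therefore gives a smooth solution $\eta(\xi,t)=O(\sigma)$. Let $\xi_j(t)$ be the disjoint curves solving $d\xi_j/dt=\eta(\xi_j,t)$ with $\xi_j(1)=c_j$.

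Add $\sum_jq(t)^{\rm T}Z_N(\xi-\xi_j(t))$ to $V^\star$. This is negligible, by Lemma 4 in dimension $n-1$ and the changes of variables $\xi\mapsto\xi-\xi_j(t)$. For large $N$, its differential on each curve is $P$, so the curve is a closed-loop orbit. By (6) and (12), the excess cost accumulated along it is
$$\tfrac12\sigma^2\int_1^2\vartheta^2A_{11}(c_j,t)\,dt+O(\sigma^3)\ge2c_2>0,$$
where $\sigma$ and $c_2$ can be fixed independently of $j$ and $\varepsilon'$. For small $h$, every focused trajectory has $\Delta_v\ge c_2$. As $\varepsilon'\to0$, the loss tends to zero while the measure of these initial states stays bounded below.

The final assertion follows from Part 1 and Theorem 3. ∎

## 6. Examples

### 6.1 Controllable Linear Systems

Let $\dot x=Fx+Gu$ be controllable, with quadratic costs and $D$ a sufficiently large ball. The value functions are quadratic, so Assumptions 1 and 2 hold. Moreover, $(\partial_t+\operatorname{ad}_b)^iG$ equals $(-F)^iG$ plus combinations of the columns of $G,\dots,F^{i-1}G$. Assumption 3 thus follows from the Kalman rank condition. Table 1 lists the consequences of Theorem 2 for mean-square losses, for every horizon $T$.

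**Table 1.** State dimensions in which a finite-horizon mean-square loss is certifying.

| Terms in the loss | Loss | Certifying for |
|---|---|---|
| Residuals | $L_{0,2}$ | no $n$ |
| Residuals and their spatial gradients | $L_{1,2}$ | $n=1$ only |
| Residuals, spatial gradients and Hessians | $L_{2,2}$ | every $n$ |

### 6.2 Torsional Pendulum

For the pendulum simulated in [1], $n=2$, the first component of $b$ is $x_2$, and $g$ is a nonzero constant multiple of $e_2$. The first component of $\operatorname{ad}_bg$ is then a nonzero constant, so Assumption 3 holds with $K=1$.

Whenever Assumption 1 holds, $L_{0,2}$ and $L_{1,2}$ are not certifying for this system, while $L_{2,2}$ is. Whenever Assumption 2 holds, Theorem 4 shows that the mean-square steady-state residual is not certifying either, even with a weight at the origin. The loss $\mathcal E_{2,2}$ is certifying for $k\ge k_0$.

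## 7. Conclusion

For finite-horizon problems with a smooth value function and a controllability rank condition, a $W^{s,p}$ residual loss certifies the learned controller exactly when $s\ge2$ or $sp>n$. Two derivatives of the residual prevent the learned closed loop from concentrating most of its trajectories on sets that an integral loss cannot detect. For anchored approximations and a weighted steady-state loss, the same condition is sufficient on the infinite horizon, and it is necessary for fully actuated systems.

The range $s<2$, $n-1<sp\le n$ remains open for underactuated systems on the infinite horizon. Nonsmooth value functions and finitely many collocation points also require further work.
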